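# Sharp Mesh Ratio Estimates for Spherical Radial Network Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study interpolation on $\mathbb S^d$, $d\ge2$, by networks with one neuron $\varphi(x\cdot x_i)$ per node. The activation $\varphi$ is conditionally positive definite. It may be tuned to a mesh norm bound $h$ and a separation bound $q$, but must serve all node sets obeying these bounds. Put $\tau=h/q$. We show that the best factor in an error estimate by the modulus of continuity $\omega(f,h)$ has order $\min\{(\log2\tau)^{1/3},1/h\}$ on $\mathbb S^2$ and $\min\{\tau^{1/3},1/h\}$ on $\mathbb S^3$. In every dimension $d\ge2$ we also construct a sigmoidal activation with Lebesgue constant one, and determine the order of the smallest scale $t$ for which the error can be $O(\omega(f,t))$.

**Keywords** Spherical neural network · Exact interpolation · Mesh ratio · Lower bound

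**Mathematics Subject Classification** 41A05 · 41A25 · 41A63

## 1 Introduction

Measurements on a sphere are seldom evenly spread: stations cluster, and satellites sample densely along their tracks. The unevenness of a node set $X=\{x_i\}_{i=1}^n\subset\mathbb S^d$ is measured by the mesh ratio $\tau_X=h_X/q_X$, where $h_X$ is the mesh norm and $q_X$ the separation radius. It is therefore useful to know how much accuracy an interpolation method must lose when this ratio is large.

Spherical radial basis function networks are a standard tool for such data. Their error was estimated for smooth targets by Jetter, Stöckler and Ward [10], and for Sobolev targets outside the native space by Narcowich et al. [13]. De Marchi and Schaback [6] studied the stability of kernel interpolation. Hangelbroek, Narcowich and Ward [9] found kernels whose Lebesgue constants are bounded in terms of the mesh ratio alone, without determining the best dependence on it. Recent convergence results for continuous targets and quasi-uniform nodes are given in [7].

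Lin, Zeng and Xu [11] constructed a sigmoidal interpolation network whose error is at most $C\tau_X^d\,\omega(f,h_X)$ for every continuous $f$. They contrasted this with the smoothness assumptions made for radial networks. Their inner function, a distance measured along a path through the nodes, is in general discontinuous. This raises two questions. Does their estimate hold with the linear inner functions $x\cdot x_i$, and how far can the factor $\tau_X^d$ then be reduced?

The networks considered here are

$$N(x)=p(x)+\sum_{i=1}^nc_i\varphi(x\cdot x_i),\qquad p\in\Pi_{m-1},\qquad \sum_{i=1}^nc_iu(x_i)=0\quad(u\in\Pi_{m-1}),\tag{1}$$

where $\Pi_{m-1}$ denotes the spherical polynomials of degree less than $m$, and $\varphi$ is conditionally positive definite of order $m\ge1$. Our constructions have $m=1$, so that $p$ is an output bias. Our lower bound allows every $m$. We write $I_Xf$ for the network (1) that interpolates $f$ on $X$.

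**Problem.** Let $0<2q\le h\le1$, and let $\mathcal X(h,q)$ be the family of node sets with $h_X\le h$ and $q_X\ge q$. Find the infimum $C^*(h,q)$ of the constants $B$ for which a single such activation gives

$$\|f-I_Xf\|_\infty\le B\,\omega(f,h)\qquad\text{for all }f\in C(\mathbb S^d),\ X\in\mathcal X(h,q).$$

Put $\tau=h/q$ and

$$\kappa=\log2\tau\quad(d=2),\qquad\kappa=\tau^{d-2}\quad(d\ge3).$$

We prove that

$$C^*(h,q)\asymp\min\{\kappa^{1/3},1/h\}\qquad(d=2,3).$$

Thus, for the networks (1), the factors $\tau^2$ and $\tau^3$ of [11] can be replaced by $(\log2\tau)^{1/3}$ and $\tau^{1/3}$, and for small $h$ by nothing of lower order. For $d\ge4$ our bounds on $C^*$ do not match. In every dimension, however, we obtain the error $C\omega(f,h\sqrt\kappa)$, and we show that no scale of lower order than $\min\{1,h\sqrt\kappa\}$ allows a bounded constant. The lower bounds do not cover the path-based networks of [11], or activations chosen separately for each node set.

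To our knowledge, neither the optimal dependence on $\tau$ nor a lower bound valid for all tuned activations was known. Several ingredients are classical. The length $h\sqrt\kappa$ is the screening length of a finely perforated domain [3,14]. The relation between potentials and $M$-matrices is treated in [5], and our weighted energy estimates follow the method of Agmon [1]. For univariate radial functions with local cardinal functions, see [2].

Section 2 contains preliminaries. Section 3 constructs a positive interpolation network, Sect. 4 improves its error for $d=2,3$, and Sect. 5 proves the lower bound.

## 2 Preliminaries

Let $\operatorname{dist}$ be the geodesic distance and $D(x,t)$ the closed cap with center $x$ and radius $t$. We set

$$h_X=\max_x\min_i\operatorname{dist}(x,x_i),\qquad q_X=\tfrac12\min_{i\ne j}\operatorname{dist}(x_i,x_j),\qquad \omega(f,t)=\max_{\operatorname{dist}(x,y)\le t}|f(x)-f(y)|.$$

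This modulus equals the one defined by rotations in [11]. Throughout, $d\ge2$ and $0<2q\le h\le1$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $d$.

Let $P_k$ be the Gegenbauer polynomial of degree $k$ for $\mathbb S^d$, normalized by $P_k(1)=1$. An activation $\varphi$, together with an order $m\ge1$, is *admissible* if

$$\varphi=\sum_{k\ge0}\nu_kP_k,\qquad\sum_k|\nu_k|<\infty,\qquad\nu_k\ge0\quad(k\ge m),$$

and the interpolation conditions determine $p$ and the $c_i$ in (1) uniquely for every $X\in\mathcal X(h,q)$. Its stability and accuracy are measured by

$$\Lambda=\sup_{X\in\mathcal X(h,q)}\|I_X\|_{C\to C},\qquad\ell=\sup_{X\in\mathcal X(h,q)}\ \sup_{\operatorname{Lip}f\le1}\|f-I_Xf\|_\infty.$$

Clearly $\Lambda\ge1$. Taking a maximal $h$-separated set $X$ and $f=\operatorname{dist}(\cdot,X)$ shows that $\ell\ge h/2$. If $\|f-I_Xf\|_\infty\le B\omega(f,t)$ for all $f$ and all $X\in\mathcal X(h,q)$, then

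$$\Lambda\le2B+1,\qquad h/2\le\ell\le Bt.\tag{2}$$

We use three standard facts [4,17].

**(P1)** For $k\ge1$ we have $|P_k(\cos\theta)|\le\min\{1,C(k\sin\theta)^{-(d-1)/2}\}$. Also $|P_k'(t)|\le Ck^{1-(d-1)/2}$ for $|t|\le1/2$.

**(P2)** The form $\langle\mu,\mu'\rangle_k=\iint P_k(x\cdot y)\,d\mu(x)\,d\mu'(y)$ on signed measures is positive semidefinite. For the uniform probability measures on the parallels at heights $s$ and $t$, its value is $P_k(s)P_k(t)$.

**(P3)** A spherical polynomial $u$ of degree at most $k$ satisfies $\operatorname{Lip}u\le k\|u\|_\infty$. There are zonal convolutions $V_k$ with $\|V_k\|_{C\to C}\le C$ whose multipliers lie in $[0,1]$, equal $1$ in degrees at most $k$, and vanish in degrees above $2k$.

On spheres of radius $R\ge1$ we also use Harnack's inequality and interior elliptic estimates [8], whose constants are uniform in $R$. In particular, for $d\le3$, $U\in H^2$ and $0<t\le R$,

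$$\max_{D(x,t/2)}|U-U(x)|^2\le Ct^{2-d}\int_{D(x,t)}\big(|\nabla U|^2+t^2|\Delta U|^2\big),\qquad U(x)^2\le C\int_{D(x,1)}\big(U^2+|\Delta U|^2\big).\tag{3}$$

## 3 Existence of a Positive Interpolation Network

We work on the sphere $\Sigma$ of radius $R$, where $1\le R\le1/h$, with its Riemannian measure. After dilation, a set $X\in\mathcal X(h,q)$ has separation radius at least $\varrho=Rq\le1/2$.

Let $L=1-\Delta$. Its Green function $G$ is a positive function of the distance $t$. For $t\le1$ it is comparable to $\log(2/t)$ if $d=2$, and to $t^{2-d}$ if $d\ge3$. The identity $-G'(t)\,|\partial D(y,t)|=\int_{\Sigma\setminus D(y,t)}G(\cdot,y)$ shows that $G$ decreases and that $G(1/2)-G(1)\ge c$.

Put $r=\varepsilon_0\varrho$, where the small constant $\varepsilon_0$ is fixed in Lemma 1. Let $A_0u(x)$ be the mean of $u$ over $\partial D(x,r)$. There is a number $\zeta\in[1,2]$ such that $A_0u(x)\le\zeta u(x)$ whenever $Lu\ge0$ near $D(x,r)$, with equality if $Lu=0$ there. Define

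$$A=\zeta^{-2}A_0^2,\qquad Au(y)=\int u\,db_y,\qquad K(\cdot,y)=AG(\cdot,y).$$

The operator $A$ is self-adjoint, commutes with $\Delta$, and has nonnegative multipliers. Hence $K$ is a continuous, zonal, positive semidefinite kernel, and

$$LK(\cdot,y)=b_y,\qquad0<K\le G,\qquad K(x,y)\le K(y,y)\le G(r),\qquad Ag=\int K(\cdot,y)Lg(y)\,dy.\tag{4}$$

The measure $b_y$ is supported in $D(y,2r)$, and $K(\cdot,y)=G(\cdot,y)$ outside this cap. Since $b_y$ is $\zeta^{-2}$ times an average of uniform probability measures on spheres of radius $r$ through $y$,

$$b_y(D(y,t))\ge c(t/r)^{d-1}\qquad(0<t\le2r).\tag{5}$$

Let $\gamma$ solve $L\gamma=b_y$ in $D(y,\varrho)$ with zero boundary values. Call a smooth function $F$ *balanced* if $0\le\max F\le3\min F$.

**Lemma 1** *For a suitable $\varepsilon_0=\varepsilon_0(d)$ we have $\gamma\asymp\varrho^{2-d}$ on $D(y,2r)$, and the following holds. Let $w$ be continuous on $D(y,\varrho)$ and nonnegative on its boundary. If $Lw=F+ab_y$ with $F$ balanced and $a\in\mathbb R$, then*

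$$w(z)\ge\frac{\gamma(z)}{\gamma(y)}\,w(y)\qquad(z\in D(y,2r)).$$

*Proof* Write $W=w-a\gamma=H+V$, where $LH=0$ and $V$ vanishes on the boundary. Then $H\ge0$, so $|\nabla H|\le CH(y)/\varrho$ on $D(y,\varrho/2)$. Moreover $V(y)\ge c\varrho^2\min F$ and $|\nabla V|\le C\varrho\max F$. Thus $W(y)\ge0$ and, with $t=\operatorname{dist}(z,y)\le\varrho/2$,

$$W(z)\ge(1-C_1t/\varrho)\,W(y).$$

The description of $b_y$ as an average gives $0\le\gamma\le Cr^{2-d}\log(\varrho/r)$. The function $\gamma$ is radial, and

$$-\gamma'(t)\,|\partial D(y,t)|=b_y(D(y,t))-\int_{D(y,t)}\gamma.$$

By (5), $-\gamma'(t)\ge cr^{1-d}$ for $0<t\le2r$ when $\varepsilon_0$ is small. Hence

$$\frac{\gamma(z)}{\gamma(y)}\le1-\frac{ct}{\varrho\,\varepsilon_0\log(1/\varepsilon_0)}.$$

All constants so far are independent of $\varepsilon_0$, so we can fix $\varepsilon_0$ to make the right side at most $1-C_1t/\varrho$. This proves the asserted inequality for $W$. For $a\gamma$ it is an equality, so it holds for $w$. Finally, the Green function of $L$ in $D(y,\varrho)$ is at least $c\varrho^{2-d}$ between points of $D(y,\varrho/2)$, which gives the lower bound on $\gamma$. □

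**Lemma 2** *Let $v\in C(\Sigma)$ satisfy $Lv=F+\sum_ic_ib_{x_i}$ with $F$ balanced. If $v\ge0$ on $X$, then $v\ge0$ on $\Sigma$.*

*Proof* Suppose that $\min v=v(z)=-\mu<0$, and put $w=v+\mu$. Since $F+\mu$ is balanced, Lemma 1 gives $w>0$ on each cap $D_j:=D(x_j,2r)$. So $z$ lies outside these caps. There $w$ is smooth and $\Delta w(z)=-F(z)-\mu<0$, which is impossible at a minimum. □

By Lemma 2, a sum $\sum c_iK(\cdot,x_i)$ that vanishes on $X$ vanishes identically, and applying $L$ gives $c_i=0$ for all $i$. The matrix $(K(x_i,x_j))$ is therefore positive definite. Let $Q$ be its inverse. We let $Q$ act on functions through their values on $X$, and set

$$\chi_i=\sum_jQ_{ij}K(\cdot,x_j),\qquad Jf=\sum_if(x_i)\chi_i,\qquad\chi=\sum_i\chi_i,\qquad a_i=\sum_jQ_{ij}.$$

Lemma 2 applied to $\chi_i$ and $1-\chi$, and Lemma 1 applied to $\chi$, give

$$\chi_i\ge0,\qquad\chi\le1,\qquad\chi\ge c\ \text{ on each }D_j.\tag{6}$$

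The last identity in (4), and its special case $g=1$, give

$$(QAg)_i=\int\chi_i\,Lg,\qquad a_i=\zeta^2\int\chi_i>0.\tag{7}$$

Since $\chi=\sum a_jK(\cdot,x_j)$, it follows that $\chi>0$, $L\chi\ge0$ and $A\chi\le\chi$.

On $D(x_j,\varrho)$ we have $\chi_i=Q_{ij}\gamma+H$ with $LH=0$ and $H\ge0$. Evaluation at $x_j$ yields $Q_{ij}\gamma(x_j)\le\delta_{ij}$. As $a_j>0$, we obtain

$$Q_{ij}\le0\quad(i\ne j),\qquad\sum_i|Q_{ij}|\le2Q_{jj}\le C\varrho^{d-2}.\tag{8}$$

**Theorem 1** *Let $d\ge2$ and $R=1$. The activation defined by $\varphi(x\cdot y)=K(x,y)$ is admissible with $m=1$. For every $X\in\mathcal X(h,q)$ the operator $I_X$ is positive and has norm one, and*

$$\|f-I_Xf\|_\infty\le C\,\omega(f,h\sqrt\kappa)\qquad(f\in C(\mathbb S^d)).$$

*Proof* Admissibility follows from positive definiteness. With $\bar f=\sum a_if(x_i)/\sum a_i$, the entries of $Q(f-\bar f)$ sum to zero. Hence $I_Xf=Jf+(1-\chi)\bar f$. By (6), $I_Xf=\sum f(x_i)w_i$ with $w_i\ge0$ and $\sum w_i=1$.

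We claim that $\mu:=\max(1-\chi)\le C\kappa h^2$. Let the maximum be attained at $z$, and choose $x_j\in D(z,h)$. The function $w=\chi-\chi(z)$ is nonnegative, with $w(x_j)=\mu$ and $\Delta w\le1$. Let $V$ solve $LV=\chi(z)$ in $D(x_j,q)$ with zero boundary values, so that $0\le V\le Cq^2$. Lemma 1 applied to $w+V$ gives $w+Cq^2\ge c\mu$ on $D_j$.

Next let $-\Delta V_1=1$ in $D(x_j,2h)$ with zero boundary values, so that $0\le V_1\le Ch^2$. Then $w+Cq^2+V_1$ is nonnegative and superharmonic in this cap. The radial harmonic function equal to $1$ at radius $2r$ and to $0$ at radius $2h$ is at least $c/\kappa$ up to radius $h$. Comparison at $z$, where $w=0$, gives $Ch^2\ge c\mu/\kappa$, as claimed.

Now fix any $z\in\mathbb S^d$ and let $g(x)=x\cdot z$, so that $Lg=(d+1)g$. Lemma 2 applies to $2(d+1)(1-\chi)\pm(g-Jg)$ and gives $|g-Jg|\le2(d+1)\mu$. Consequently

$$\sum_iw_i(z)\operatorname{dist}(x_i,z)^2\le C\big(g(z)-I_Xg(z)\big)\le C\kappa h^2.$$

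As in [16], the theorem follows from $\omega(f,s)\le(1+s^2/t^2)\,\omega(f,t)$ with $t=h\sqrt\kappa$. □

The flux computation in Lemma 1 also applies to $K$, and shows that $K$ decreases with the distance when $\varepsilon_0$ is small. So $\varphi$ increases on $[-1,1]$. An affine change of its values and constant extension outside $[-1,1]$ make it a continuous monotone sigmoidal function, without changing $I_X$.

## 4 Interpolation Error Estimate

Theorem 1 gives $C^*(h,q)\le C\sqrt\kappa$. We now trade some stability for accuracy. Let $d\in\{2,3\}$ and $R=1/h\ge4$. On $\Sigma$ the nodes have mesh norm at most $1$, and $\varrho=1/\tau$. By (4), $K(y,y)\le C\kappa$.

Let $G_1$ be the Green function of $\Delta^2-\Delta$ on functions of mean zero. It has nonnegative multipliers, and it is continuous because $d\le3$. For $1\le M\le\kappa$, let $\varphi_M$ be the activation of the zonal kernel

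$$G_1+M^{-1}K.$$

It is admissible with $m=1$. It is also increasing, because $-\Delta G_1$ is the decreasing function $G$ minus its mean.

For $U\in H^2(\Sigma)$ and a positive weight $\eta$, write

$$[U]^2=|\nabla U|^2+|\Delta U|^2,\qquad S_\eta(U)=\sum_ia_i\eta(x_i)U(x_i)^2.$$

**Lemma 3** *Let $\eta\in H^2$ be positive, with $|\nabla\eta|\le\eta/4$ and $|\Delta\eta|\le\eta/4$. For $U\in H^2$,*

$$\|Q(\eta U)\|_{\ell^1}^2\le C\int\chi\eta\cdot\int\eta\big(\chi U^2+[U]^2\big),\tag{9}$$

$$\int\chi\eta U^2\le C\Big(S_\eta(U)+\int\eta[U]^2\Big),\tag{10}$$

$$\int\eta U^2\le C\Big(\kappa S_\eta(U)+\int\eta[U]^2\Big).\tag{11}$$

*Proof* The space $H^2$ is an algebra, and $\eta$ varies by a bounded factor on caps of bounded radius.

The function $(G-K)(\cdot,x_j)$ is supported in $D_j$. It lies between zero and the Green function of $L$ in $D(x_j,\varrho)$, so its $L^2$ norm is at most $C\varrho^{2-d/2}$. Thus $|(g-Ag)(x_j)|\le C\varrho^{2-d/2}\|Lg\|_{L^2(D_j)}$ for $g\in H^2$. By (7) and (8),

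$$\|Qg\|_{\ell^1}\le\int\chi|Lg|+C\sum_j\varrho^{d/2}\|Lg\|_{L^2(D_j)}\le C\Big(\int\chi\eta\Big)^{1/2}\Big(\int\frac{\chi|Lg|^2}{\eta}\Big)^{1/2}.$$

The second step uses (6) and $|D_j|\asymp\varrho^d$. Since $|L(\eta U)|\le C\eta(|U|+[U])$, this proves (9).

Expanding the Laplacian gives $L(\eta U^2)\ge\frac14\eta U^2-4\eta[U]^2$. By (7) and (3),

$$\int\chi L(\eta U^2)=\sum_ja_jA(\eta U^2)(x_j)\le C\sum_ja_j\eta(x_j)\Big(U(x_j)^2+\varrho^{2-d}\int_{D(x_j,\varrho)}[U]^2\Big).$$

These caps have disjoint interiors, and $a_j\le C\varrho^{d-2}$ by (8). This proves (10).

For (11), fix $x$ and a node $x_j\in D(x,1)$. Let $\mathcal N$ be the set of indices of the nodes in $D(x_j,1)$. By Lemma 2,

$$\sum_{i\in\mathcal N}\chi_i\ge\frac{K(\cdot,x_j)-G(1)}{K(x_j,x_j)}$$

on $\Sigma$, because this holds on $X$. Integrating over $1/4\le\operatorname{dist}(\cdot,x_j)\le1/2$ and using (7) gives $\sum_{i\in\mathcal N}a_i\ge c/\kappa$. Hence, by (3),

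$$U(x)^2\le C\kappa\sum_{x_i\in D(x,2)}a_iU(x_i)^2+C\int_{D(x,4)}[U]^2.$$

Multiply by $\eta(x)$ and integrate. □

**Theorem 2** *Let $d\in\{2,3\}$. There is $h_0>0$ such that, for $h\le h_0$ and $1\le M\le\kappa$, the activation $\varphi_M$ has $\Lambda\le CM$ and*

$$\|f-I_Xf\|_\infty\le C\big(M+\sqrt{\kappa/M}\big)\,\omega(f,h)\qquad(f\in C(\mathbb S^d),\ X\in\mathcal X(h,q)).$$

*Proof* On $\Sigma$, write $I_Xf=U+M^{-1}\sum c_iK(\cdot,x_i)$, where $U\in H^2$ is the bias plus $\sum c_iG_1(\cdot,x_i)$. The interpolation conditions say that $(c_i)=MQ(f-U)$. Thus

$$I_Xf=U+J(f-U),\tag{12}$$

and for every $V\in H^2$,

$$\mathcal B(U,V):=\int(\nabla U\cdot\nabla V+\Delta U\Delta V)+M\,V^{T}QU=M\,V^TQf.\tag{13}$$

*Step 1: weights.* Let $\varepsilon$ be a small constant, fixed below, and take $h_0=\sqrt\varepsilon$. Given $z\in\Sigma$ and a continuous $v:\Sigma\to(0,1]$, put $D_*=D(z,\varepsilon^{-1/2})$ and

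$$\lambda=\min_u\frac{\int(|\nabla u|^2+\varepsilon vu^2)}{\int_{D_*}u^2}.$$

A cutoff function shows that $0<\lambda\le C\varepsilon$. The positive minimizer $\eta_0$ is unique up to a factor and satisfies $\Delta\eta_0=(\varepsilon v-\lambda1_{D_*})\eta_0$. Set

$$\eta=A\eta_0,\qquad\alpha=\varepsilon A(v\eta_0),\qquad s=\lambda A(1_{D_*}\eta_0).$$

Then $\Delta\eta=\alpha-s$ and $0\le\alpha,s\le C\varepsilon\eta$. Harnack's inequality and the gradient estimate on caps of radius $\varepsilon^{-1/2}\le R$ give $|\nabla\eta|\le C\sqrt\varepsilon\,\eta$, and likewise for $\eta_0$. So $\eta\asymp\eta_0$, and Lemma 3 applies when $\varepsilon$ is small.

We write $C_\varepsilon$ for constants that also depend on $\varepsilon$. We have $\int\alpha=\int s\le C_\varepsilon\lambda\eta(z)$, and $s=\lambda\eta$ on $D(z,1)$. Since $\lambda\le1$, (3) gives, for every $W\in H^2$,

$$W(z)^2\int s\le C_\varepsilon\int\big(\eta[W]^2+sW^2\big).\tag{14}$$

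Because $L\eta_0\ge0$, (7) shows that $Q\eta\ge0$. Let subscripts denote values at nodes. The signs in (8) give

$$(\eta W)^TQW\ge\tfrac12\sum_{i,j}Q_{ij}\eta_i(W_i^2+W_j^2)=\tfrac12S_\eta(W)+\tfrac12\sum_j(Q\eta)_jW_j^2\ge\tfrac12S_\eta(W).$$

The integral in $\mathcal B(W,\eta W)$ equals

$$\int\eta[W]^2+\tfrac12\int(s-\alpha)W^2+\int\Delta W\,(2\nabla\eta\cdot\nabla W+W\Delta\eta).$$

The last integrand has absolute value at most $\frac12\eta[W]^2+W^2|\Delta\eta|^2/\eta$. Also $|\Delta\eta|^2/\eta\le(\alpha+s)/4$ for small $\varepsilon$. Therefore

$$\mathcal B(W,\eta W)\ge\tfrac12\int\eta[W]^2+\tfrac14\int sW^2+\tfrac M2S_\eta(W)-\int\alpha W^2.$$

We use two choices of $v$. If $v=\chi$, then $\alpha\le C\varepsilon\chi\eta$ because $A\chi\le\chi$, and (10) controls the last term. If $v=M/\kappa$, then $\alpha=\varepsilon M\eta/\kappa$, and (11) controls it. We can thus fix $\varepsilon=\varepsilon(d)$ so that in both cases

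$$\mathcal B(W,\eta W)\ge\tfrac14\mathcal E(W),\qquad\mathcal E(W):=\int\big(\eta[W]^2+sW^2\big)+S_\eta(W).\tag{15}$$

*Step 2: stability.* Let $\|f\|_\infty\le1$ and $v=\chi$. Then $\int\chi\eta\le C\int\alpha=C\int s$. Take $V=\eta U$ in (13), and use (15), (9) and (10):

$$\mathcal E(U)\le4M\|Q(\eta U)\|_{\ell^1}\le CM\Big(\int s\Big)^{1/2}\mathcal E(U)^{1/2}.$$

By (14), $|U(z)|\le CM$. As $z$ is arbitrary, (12) and (6) give $\|I_X\|\le CM$.

*Step 3: smooth targets.* Let $|\nabla f|\le1$ and $|\Delta f|\le1$ on $\Sigma$. Put $W=U-f$ and $\beta=\sqrt{\kappa/M}\ge1$. Choose $z$ with $|W(z)|=\|W\|_\infty$, and take $v=\beta^{-2}$. Then $\eta$ is radial about $z$, and $\int\eta\le C\beta^2\int s$.

The squared Euclidean distance $\psi=|\cdot-z|^2$ satisfies $\Delta\psi\le2d$, so

$$\int\psi\alpha=\int\psi s+\int\eta\Delta\psi\le C\beta^2\int s.$$

Since $\eta$ is radial, $\int_{\partial D(z,t)}|\nabla\eta|\le\int_{\Sigma\setminus D(z,t)}(\alpha+s)$. Integration in $t$ and the Cauchy–Schwarz inequality give

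$$\int|\nabla\eta|\le\int\operatorname{dist}(\cdot,z)(\alpha+s)\le C\beta\int s.$$

By (13), $\mathcal B(W,V)=-\int(\nabla f\cdot\nabla V+\Delta f\Delta V)$. With $V=\eta W$, (15) yields

$$\mathcal E(W)\le C\int\eta[W]+C\|W\|_\infty\int(|\nabla\eta|+\alpha+s).$$

Hence $\mathcal E(W)\le C(\beta^2+\beta\|W\|_\infty)\int s$. Now (14) gives $\|W\|_\infty\le C\beta$. By (12), $\|I_Xf-f\|_\infty=\|W-JW\|_\infty\le C\beta$.

*Step 4: continuous targets.* Let $\omega=\omega(f,h)$, the modulus on the unit sphere. Convolution on $\Sigma$ with a smooth zonal probability density supported in a cap of radius $1$ gives $f_0$ with $\|f-f_0\|_\infty\le\omega$ and $|\nabla f_0|+|\Delta f_0|\le C\omega$. Apply Step 2 to $f-f_0$ and Step 3 to $f_0$. □

The choice $M=\kappa^{1/3}$ gives the factor $C\kappa^{1/3}$.

## 5 Lower Bound for the Interpolation Error

We return to the unit sphere, now with normalized measure, and fix any admissible activation with $\Lambda,\ell<\infty$. The bad node set will consist of a sparse background and two dense parallels close to the equator.

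For measures annihilating $\Pi_{m-1}$, put

$$\varphi\mu(x)=\int\varphi(x\cdot y)\,d\mu(y),\qquad\langle\mu,\mu'\rangle=\int\varphi\mu\,d\mu'=\sum_{k\ge m}\nu_k\langle\mu,\mu'\rangle_k.$$

The three lemmas below assume $\tau\ge200$. To construct the background, take a maximal $(h/20)$-separated set that is symmetric under $x\mapsto-x$. Move one point of each antipodal pair by the distance $h/100$. The resulting set $Y$ satisfies

$$|Y|\le Ch^{-d},\qquad h_Y\le0.06h,\qquad\operatorname{dist}(y,\pm y')\ge h/100\quad(y\ne y').$$

Any rotation of $Y$ remains in $\mathcal X(h,q)$ after we delete all points within $h/10$ of the equator and one further point. Indeed, each cap of radius $h$ contains two disjoint caps of radius $0.06h$ outside that band.

Uniqueness of interpolation on $Y$ implies $\dim\Pi_{m-1}\le|Y|$, so $m\le C/h$. With a large constant $C_2$, define

$$k_0=\lceil C_2\Lambda^{2/(d-1)}/h\rceil\ge m,\qquad\Theta=\sum_{k\ge k_0}\nu_k.$$

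**Lemma 4** *Suppose that $y\in X$, that $X$ and $X\setminus\{y\}$ belong to $\mathcal X(h,q)$, and that $\operatorname{dist}(\pm y,X\setminus\{y\})\ge h/100$. Let $e$ be the measure $g\mapsto g(y)-I_{X\setminus\{y\}}g(y)$. Then $\langle e,e\rangle>0$, and the coefficient $c_y$ of $I_Xg$ at $y$ satisfies*

$$c_y=\frac{e(g)}{\langle e,e\rangle},\qquad\langle e,e\rangle\ge\Theta/2.$$

*Proof* The identity is the leave-one-out formula (compare [15]). The measure $e$ annihilates all networks on $X\setminus\{y\}$, and $I_Xg-c_y\varphi e$ is such a network. Hence $e(g)=c_y\langle e,e\rangle$. As $e\ne0$, this also forces $\langle e,e\rangle>0$.

Write $e=\delta_y-w$, where $w$ is supported in $X\setminus\{y\}$ and has total variation at most $\Lambda$. For $k\ge k_0$, (P1) and (P2) give

$$\langle e,e\rangle_k\ge1-2\langle\delta_y,w\rangle_k\ge1-C\Lambda(kh)^{-(d-1)/2}\ge1/2.$$

Multiply by $\nu_k$ and sum. □

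**Lemma 5** *If $\ell\le c$, there is a function $f=p+\varphi\mu$, with $p\in\Pi_{m-1}$ and $\mu$ annihilating $\Pi_{m-1}$, that is an odd function of the latitude $\theta$ alone and satisfies*

$$\theta/2\le f\le2\theta\quad(0\le\theta\le ch),\qquad\|f\|_1\le C\ell^2,\qquad\Theta\|\mu\|\le Ch^{-d}\ell^2.$$

*Here $\|\mu\|$ denotes total variation.*

*Proof* Suppose that a bounded operator $T$ on $C(\mathbb S^d)$ commutes with $O(d+1)$ and satisfies $\|Tu\|_\infty\le\ell\operatorname{Lip}u$. Then $T$ acts as a scalar on each space of spherical harmonics. By (P3), $TV_k$ is a zonal convolution whose kernel has $L^1$ norm at most $Ck\ell$. Thus, for polynomials $u$ of degree at most $k$,

$$\|Tu\|_1\le Ck\ell\|u\|_1,\qquad\|Tu\|_\infty\le Ck\ell\|u\|_\infty.\tag{16}$$

Let $k=\lfloor c_1/\ell\rfloor\ge1$ with $c_1$ small, and set

$$g=\sin\theta\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^4,\qquad f=\int_{O(d+1)}I_{\rho Y}g\,d\rho,$$

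where $d\rho$ is the Haar probability measure. The function $g$ is an odd polynomial in $\sin\theta$ of degree less than $4k$, with $\|g\|_\infty\le1/k$ and $\|g\|_1\le C/k^2$.

The operator $u\mapsto u-\int I_{\rho Y}u\,d\rho$ is of the type just considered. So $f$ is also an odd polynomial in $\sin\theta$ of degree less than $4k$, and (16) gives $\|f\|_1\le C\ell^2$ and $\|f-g\|_\infty\le C\ell$. By (P3), $|f-g|\le Ck\ell|\theta|\le|\theta|/4$. Since $\ell\ge h/2$, we have $3\theta/4\le g\le\theta$ for $0\le\theta\le ch$. This proves the first two bounds.

Let $e_y$ be the measure of Lemma 4 for $y\in Y$. Let $T_yu(x)$ be the average of $e_y(u\circ\rho)$ over those $\rho$ with $\rho y=x$. The coefficient of $I_{\rho Y}g$ at $\rho y$ is $e_y(g\circ\rho)/\langle e_y,e_y\rangle$. Averaging the networks therefore gives $f=p+\varphi\mu$, where $\mu$ has density

$$\sum_{y\in Y}\frac{T_yg}{\langle e_y,e_y\rangle}.$$

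Each $T_y$ satisfies (16), because $Y\setminus\{y\}\in\mathcal X(h,q)$. Lemma 4 now gives $\Theta\|\mu\|\le C|Y|\,\|g\|_1\le Ch^{-d}\ell^2$. □

For $z\in\mathbb S^{d-1}$, write $z^\pm=(z\cos\theta,\pm\sin\theta)$.

**Lemma 6** *Let $q\le\theta\le h/20$ and $k_1\ge m$. There is a nonempty finite set $Z\subset\mathbb S^{d-1}$ such that the points $z^\pm$, $z\in Z$, are $2q$-separated, and the measure $\xi=|Z|^{-1}\sum_{z\in Z}(\delta_{z^+}-\delta_{z^-})$ satisfies*

$$\sum_{k>k_1}\nu_k\langle\xi,\xi\rangle_k\le CS(\theta),\qquad S(\theta):=\sum_{k>k_1}\nu_k\big(k^{1-d}\min\{1,k^2\theta^2\}+q^{d-1}\big).$$

*Proof* We use Matérn's thinning [12]. Let $b\asymp q^{d-1}$ be the normalized measure of a cap of radius $4q$ in $\mathbb S^{d-1}$. Choose $N=\lfloor1/(10b)\rfloor$ independent uniform points, and let $Z$ consist of those with no other point within distance $4q$. This gives the separation. The expected number discarded is at most $N/10$, so $|Z|\ge N/2$ with probability at least $4/5$.

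Put $\xi'=N^{-1}\sum_{z\in Z}(\delta_{z^+}-\delta_{z^-})$, and expand $\langle\xi',\xi'\rangle_k$ over pairs of sampled points. Given two points more than $8q$ apart, both are kept with probability $(1-2b)^{N-2}$, whatever their positions. Closer pairs have probability $O(b)$, and the diagonal terms contribute $O(1/N)$. By (P2) and (P1),

$$\mathbb E\langle\xi',\xi'\rangle_k\le\big(P_k(\sin\theta)-P_k(-\sin\theta)\big)^2+Cq^{d-1}\le C\big(k^{1-d}\min\{1,k^2\theta^2\}+q^{d-1}\big).$$

The nonnegative sum $\sum_{k>k_1}\nu_k\langle\xi',\xi'\rangle_k$ is at most twice its expectation with probability at least $1/2$. So some outcome has this property and $|Z|\ge N/2$. □

**Theorem 3** *For every $d\ge2$ there is $c_*>0$ such that each admissible activation with $\Lambda\le c_*\kappa^{1/d}$ and $\ell\le c_*$ satisfies*

$$\Lambda^{\max\{1,d-2\}}\,\ell^2\ge c\,\kappa h^2.$$

*Proof* Since $\Lambda\ge1$, a small $c_*$ forces $\tau$ to be as large as we need. Fix a small constant $c_2$. Then fix a small constant $c_3$ and put $\theta_0=c_3h\Lambda^{-(d+1)/(d-1)}$, so that

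$$k_1:=\lfloor c_2/(\Lambda\theta)\rfloor\ge k_0\qquad(0<\theta\le\theta_0).$$

For small $c_*$, the hypothesis on $\Lambda$ gives $\theta_0\ge q$ if $d\ge3$, and $\theta_0\ge q\sqrt\tau$ if $d=2$. Let $q\le\theta\le\theta_0$.

Take $f,\mu$ from Lemma 5 and $Z,\xi$ from Lemma 6. By averaging, some rotation $\rho$ satisfies $\sum_{y\in\rho Y}|f(y)|\le|Y|\,\|f\|_1$. Let $Y_0$ be $\rho Y$ without the points within $h/10$ of the equator, and set

$$X=Y_0\cup\{z^\pm:z\in Z\}\in\mathcal X(h,q).$$

Let $v=p_1+\varphi\sigma$, with $\sigma=\sum_{x\in X}c_x\delta_x$, be the network equal to $f$ at the points $z^\pm$ and to $0$ on $Y_0$. These data are bounded by $2\theta$, so $\|v\|_\infty\le2\Lambda\theta$. Lemma 4 applies at each $y\in Y_0$ and gives $\Theta|c_y|\le4\Lambda\theta$.

We first bound the energy of $\sigma$ from above. Both $\sigma$ and $\mu$ annihilate $\Pi_{m-1}$, so

$$\langle\sigma,\sigma\rangle=\int v\,d\sigma=\int f\,d\sigma-\sum_{y\in Y_0}c_yf(y)=\int v\,d\mu-\sum_{y\in Y_0}c_yf(y).$$

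By Lemma 5 and the choice of $\rho$,

$$\Theta\langle\sigma,\sigma\rangle\le C\Lambda\theta h^{-d}\ell^2.\tag{17}$$

For the opposite bound, note that $\xi(v)=\xi(f)\ge\theta$. By (P3), and since $c_2$ is small,

$$|\xi(V_{k_1}v)|\le2\theta\operatorname{Lip}(V_{k_1}v)\le Ck_1\Lambda\theta^2\le\theta/2.$$

As $k_1\ge m$, the operator $V_{k_1}$ reproduces $p_1$. The Cauchy–Schwarz inequality and Lemma 6 give

$$\frac{\theta^2}4\le|\xi(v-V_{k_1}v)|^2\le\Big(\sum_{k>k_1}\nu_k|\langle\xi,\sigma\rangle_k|\Big)^2\le CS(\theta)\langle\sigma,\sigma\rangle.$$

In particular $S(\theta)>0$, and hence $\Theta>0$. Combining this with (17), we obtain

$$h^d\le C\Lambda\ell^2\,\frac{S(\theta)}{\theta\,\Theta}\qquad(q\le\theta\le\theta_0).\tag{18}$$

If $d\ge3$, take $\theta=q$. For $k>k_1$ we have $k^{3-d}q^2\le C\Lambda^{d-3}q^{d-1}$. Hence $S(q)\le C\Theta\Lambda^{d-3}q^{d-1}$, and (18) is the assertion.

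If $d=2$, then

$$\frac{S(\theta)}\theta\le\sum_{k\ge k_0}\nu_k\Big(\min\Big\{k\theta,\frac1{k\theta}\Big\}+\frac q\theta\Big).$$

The sum of the right side over the values $\theta=2^jq\le\theta_0$, $j\ge0$, is at most $C\Theta$. There are at least $c\kappa$ such values. So one of them has $S(\theta)/\theta\le C\Theta/\kappa$, and (18) completes the proof. □

We can now answer the problem of Sect. 1.

**Theorem 4** *Let $0<2q\le h\le1$.*

*(i) If $d\in\{2,3\}$, then $C^*(h,q)\asymp\min\{\kappa^{1/3},1/h\}$.*

*(ii) If $d\ge4$, then $c\min\{\tau^{1-2/d},1/h\}\le C^*(h,q)\le C\min\{\tau^{d/2-1},1/h\}$.*

*(iii) Let $d\ge2$. If an admissible activation satisfies $\|f-I_Xf\|_\infty\le B\omega(f,t)$ for all $f\in C(\mathbb S^d)$ and $X\in\mathcal X(h,q)$, then $t\ge c(B,d)\min\{1,h\sqrt\kappa\}$. The activation of Theorem 1 attains this scale with $B=C$.*

*Proof* Theorem 1 and $\omega(f,\pi)\le Ch^{-1}\omega(f,h)$ give $C^*\le C\min\{\sqrt\kappa,1/h\}$. This proves the upper bound in (ii), and in (i) when $h>h_0$. For $h\le h_0$, use also Theorem 2 with $M=\kappa^{1/3}$.

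Suppose the estimate holds with factor $B$ and $t=h$. By (2), $\Lambda\le4B$ and $\ell\le Bh$. If a hypothesis of Theorem 3 fails, then $B\ge c\kappa^{1/d}$ or $B\ge c/h$. Otherwise $B^{\max\{3,d\}}\ge c\kappa$. This proves both lower bounds.

In (iii), if $2B+1>c_*\kappa^{1/d}$, then $\kappa$ is bounded in terms of $B$ and $d$, and the bound $t\ge h/(2B)$ from (2) suffices. Otherwise (2) and Theorem 3 give $Bt\ge\ell\ge c(B,d)\min\{1,h\sqrt\kappa\}$. The last assertion follows from Theorem 1 and $\omega(f,\pi)\le4\omega(f,1)$. □

For $d=2,3$, $h\le h_0$ and $1\le M\le\kappa^{1/3}$, Theorem 2 gives $\Lambda\le CM$ and $\ell\le Ch\sqrt{\kappa/M}$. Thus the activations $\varphi_M$ attain the trade-off of Theorem 3 up to constants. The exact order of $C^*(h,q)$ for $d\ge4$ remains open.

## References

1. Agmon S (1982) Lectures on exponential decay of solutions of second-order elliptic equations. Princeton University Press, Princeton
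2. Bos L, De Marchi S (2008) Univariate radial basis functions with compact support cardinal functions. East J Approx 14
3. Cioranescu D, Murat F (1997) A strange term coming from nowhere. In: Topics in the mathematical modelling of composite materials. Birkhäuser, Boston, pp 45–93
4. Dai F, Xu Y (2013) Approximation theory and harmonic analysis on spheres and balls. Springer, New York
5. Dellacherie C, Martínez S, San Martín J (2014) Inverse M-matrices and ultrametric matrices. Lecture Notes in Mathematics 2118. Springer, Cham
6. De Marchi S, Schaback R (2010) Stability of kernel-based interpolation. Adv Comput Math 32:155–161
7. Ehring T, Vogel M-P, Haasdonk B (2025) Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262
8. Gilbarg D, Trudinger NS (2001) Elliptic partial differential equations of second order. Springer, Berlin
9. Hangelbroek T, Narcowich FJ, Ward JD (2010) Kernel approximation on manifolds I: bounding the Lebesgue constant. SIAM J Math Anal 42:1732–1760
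10. Jetter K, Stöckler J, Ward JD (1999) Error estimates for scattered data interpolation on spheres. Math Comput 68:733–747
11. Lin S, Zeng J, Xu Z (2014) Error estimate for spherical neural networks interpolation. Neural Process Lett. doi:10.1007/s11063-014-9361-x
12. Matérn B (1986) Spatial variation, 2nd edn. Springer, Berlin
13. Narcowich FJ, Sun X, Ward JD, Wendland H (2007) Direct and inverse Sobolev error estimates for scattered data interpolation via spherical basis functions. Found Comput Math 7:369–390
14. Rauch J, Taylor M (1975) Potential and scattering theory on wildly perturbed domains. J Funct Anal 18:27–59
15. Rippa S (1999) An algorithm for selecting a good value for the parameter c in radial basis function interpolation. Adv Comput Math 11:193–210
16. Shisha O, Mond B (1968) The degree of convergence of sequences of linear positive operators. Proc Natl Acad Sci USA 60:1196–1200
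17. Szegő G (1975) Orthogonal polynomials, 4th edn. American Mathematical Society, Providence
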